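# Portfolio Allocation and the Optimal Gap in Noisy Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian optimization methods are commonly ranked by the *gap*, which records how close the best sampled point comes to the maximum. Their guarantees under noise, however, concern cumulative regret or a single reported point. We determine how fast the gap can close. Over the unit ball of a Matérn space of smoothness $\nu>2$ in dimension $d$, the minimax rate after $T$ noisy samples is $T^{-2/d-(\nu-2)/(2\nu+d)}$, up to constants. We also give the exact order for $\nu\le2$. For objectives drawn from a smooth Gaussian process, we prove a trade-off that binds every algorithm: if the maximizer is interior, cumulative regret times the remaining gap is at least of order $T^{-2/d}$. As its learning rate varies, GP-Hedge on a single portfolio traces the optimal frontier up to logarithmic factors. In particular, it can be no-regret and polynomially better than GP-UCB in the gap at the same time.

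## 1 Introduction

*Bayesian optimization* searches for the maximum of a function that is seen only through costly, noisy evaluations. A Gaussian process (GP) summarizes what has been learned, and an *acquisition function* turns this summary into the next sample. Since no acquisition function is reliably best, Brochu, Hoffman and de Freitas [2] proposed running several together and letting an online rule, GP-Hedge, divide the samples among them. In their experiments the portfolio was roughly level with GP-UCB in cumulative regret and ahead of it in the gap.

Their theory did not reach this finding. Their regret bound contains a term that is not shown to be sublinear, and they left bounds for the gap as an open problem. The usual substitute is that the best sample is at least as good as the average one. We show that this loses a polynomial factor, and we find the correct rates. In the table, $S_T$ is the shortfall of the best sample. Logarithmic factors are omitted in the middle column and in the row for the Matérn prior.

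| Objective | Optimal average regret | Optimal $S_T$ (this paper) |
|---|---|---|
| Matérn ball, $\nu<2$ | $T^{-\nu/(2\nu+d)}$ | $T^{-\nu/d}$ |
| Matérn ball, $\nu=2$ | $T^{-2/(4+d)}$ | $T^{-2/d}\sqrt{\ln T}$ |
| Matérn ball, $\nu>2$ | $T^{-\nu/(2\nu+d)}$ | $T^{-2/d-(\nu-2)/(2\nu+d)}$ |
| Squared exponential ball | $T^{-1/2}$ | $T^{-2/d-1/2+o(1)}$ |
| Matérn prior, $\nu>2$ | $T^{-1/2}$ | $T^{-2/d-1+1/\nu}$ |
| Squared exponential prior | $T^{-1/2}$ | $T^{-2/d-1+o(1)}$ |

Under a GP prior the two columns cannot be attained together. We identify the whole trade-off between them, and show that the learning rate of GP-Hedge selects a point on it.

Section 2 reviews the setting and earlier guarantees, and introduces the acquisition functions we need. Section 3 assembles them into portfolios. Section 4 states the results, which are proved in the appendices.

## 2 Bayesian optimization

We maximize $f$ over $A=[0,1]^d$. At round $t$ an algorithm, possibly randomized, picks $x_t\in A$ and observes $y_t=f(x_t)+\epsilon_t$. The $\epsilon_t$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$ fixed. We write $x^\star$ for a maximizer and $\Delta(x)=f(x^\star)-f(x)$. The horizon $T$ is known.

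### 2.1 Gaussian processes

The kernel is $k(x,x')=\int e^{i\omega\cdot(x-x')}\hat k(\omega)\,d\omega$, normalized so that $k(x,x)=1$. It is either squared exponential (SE) or Matérn, with arbitrary fixed length scales. For the Matérn kernel of smoothness $\nu$, we have $\hat k(\omega)\asymp(1+|\omega|^2)^{-\nu-d/2}$. Our approximation bounds use only the inequality

$$\hat k(\omega)\le C(1+|\omega|^2)^{-\nu-d/2},\tag{1}$$

which the SE kernel satisfies for every finite $\nu$.

The reproducing kernel Hilbert space $\mathcal H$ consists of the real functions $\psi(x)=\int e^{i\omega\cdot x}\hat\psi(\omega)\,d\omega$ with $\|\psi\|^2=\int|\hat\psi|^2/\hat k<\infty$. We study both the worst case over $\|f\|\le1$ and the case $f\sim\mathrm{GP}(0,k)$.

Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation after $t$ samples, and let $e_t=\mu_t-f$. We use the standard variational formula for the posterior. A bounded linear functional $F$, such as a value or a derivative, has posterior standard deviation

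$$\sup_{\psi\in\mathcal B_t}|F\psi|,\qquad \mathcal B_t=\Big\{\psi:\ \|\psi\|^2+\sigma^{-2}\sum_{s\le t}\psi(x_s)^2\le1\Big\}.\tag{2}$$

### 2.2 Performance measures

**Cumulative regret:** Following Srinivas et al. [20], most analyses bound $R_T=\sum_{t\le T}\Delta(x_t)$. Its minimax order on Matérn balls is $T^{(\nu+d)/(2\nu+d)}$ up to logarithms [15, 18]. Under smooth GP priors the optimal order is $\sqrt T$ up to logarithms [13, 17, 24]. In particular, Zheng [24, Theorem 5.7] shows that GP-UCB has $\mathbb E R_T=O(\sqrt{T\ln T}\,\ln\ln T)$ for the SE kernel and for Matérn kernels with $\nu>2$.

**Regret of a reported point:** The algorithm may end by naming a point $\hat x_T$. On Matérn balls the minimax order of $\Delta(\hat x_T)$ is $T^{-\nu/(2\nu+d)}$ up to logarithms [18, 21]; see also [14]. For strongly concave functions of smoothness $\nu$, the classical rate is $T^{-(1-1/\nu)}$ [16].

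**The gap:** The measure used in [2], following Huang et al. [12], is

$$G_T=1-\frac{S_T}{\Delta(x_1)},\qquad S_T=\min_{t\le T}\Delta(x_t).$$

With a common starting point the denominator depends on neither the method nor $T$, so we study the *remaining gap* $S_T$. Without noise its minimax order on Matérn balls is $T^{-\nu/d}$ [6], and [23] studies it for noiseless Thompson sampling. With noise, the bounds we know of come from the two measures above or from grid search. Lower bounds for a reported point do not apply to $S_T$, because the algorithm need not know which of its samples is best.

### 2.3 Acquisition functions

We use three families. All maximizations are exact, and ties are broken measurably.

**Upper confidence bound (UCB):** This rule maximizes $\mu(x)+\sqrt\beta\,\sigma(x)$ [20]. In our portfolio $\sqrt\beta=\ln T$.

**Local variance (LV):** For a margin $\xi>0$, the rule $\mathrm{LV}_\xi$ maximizes $\sigma(x)$ over $\{x:\mu(x)\ge\max\mu-\xi\}$. It is a variant of the pure exploration step of Contal et al. [7].

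**Proximal mean (PM):** For a weight $\lambda>0$ and an *anchor* $z\in Z=[-1,2]^d$, define

$$\mathrm{PM}_\lambda(x)=\mu(x)-\lambda|x-z|^2 .$$

This family is responsible for the new rates. Suppose $\lambda$ dominates the slope and curvature of the error $\mu-f$ at $x^\star$. Then some anchor nominates exactly $x^\star$, and anchors within distance $h$ of that one lose only $O(\lambda h^2)$ (Lemma 1). An unknown error function is thereby reduced to $d$ unknown numbers, which can be searched directly. No concavity is needed. The construction is an analogue, for functions, of the nearest-point method for approximating convex bodies by polytopes [4, 10].

## 3 Portfolio strategies

For the worst case a fixed allocation suffices. Let $\nu>2$ satisfy (1), and put $m=\lfloor\nu\rfloor+1$.

> **Algorithm 1: Two-stage portfolio**
>
> 1. Sample each point of the regular grid of spacing $w/m$ on $A$ exactly $\lceil w^{-2\nu}\rceil$ times. Here $1/w$ is the largest integer for which this takes at most $T/2$ samples. Freeze the posterior mean $\mu$.
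> 2. For each $j\ge1$ with $4j^2\le T$, put $\lambda_j=2^jw^{\nu-2}$. Take a regular grid of $\lfloor (T/4j^2)^{1/d}\rfloor^d$ anchors in $Z$, and sample a maximizer of $\mathrm{PM}_{\lambda_j}$ for each anchor.

The second stage takes fewer than $T/2$ samples, and any remaining samples are arbitrary.

Under a GP prior we use GP-Hedge as specified in [2], including its rewards from the updated posterior.

> **Algorithm 2: GP-Hedge with $N$ members and learning rate $\eta$**
>
> Start from gains $g_0^i=0$. For $t=1,\dots,T$:
>
> 1. Obtain a nominee $x_t^i$ from each member, using the current posterior.
> 2. Draw a member with probability $p_t(i)\propto\exp(\eta g_{t-1}^i)$ and sample its nominee.
> 3. Update the posterior, and set $g_t^i=g_{t-1}^i+\mu_t(x_t^i)$ for every $i$.

Call a portfolio *complete* if it contains UCB, and contains $\mathrm{LV}_{2^{-j}}$ and $\mathrm{PM}_{2^{-j}}$ for all integers $0\le j\le\log_2T$. Each PM member draws a fresh uniform anchor from $Z$ in every round. Any other members are allowed, for example probability of improvement or expected improvement, provided $N\le\ln^2T$.

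## 4 Convergence behaviour

We begin with the worst case. Let $S_T^\star$ be the infimum over all algorithms of $\sup_{\|f\|\le1}\mathbb E S_T$.

**Theorem 1.** *For the Matérn kernel of smoothness $\nu>0$ and every $d\ge1$, as $T\to\infty$,*

$$S_T^\star\asymp\begin{cases}T^{-\nu/d},&\nu<2,\\[2pt] T^{-2/d}\sqrt{\ln T},&\nu=2,\\[2pt] T^{-2/d-(\nu-2)/(2\nu+d)},&\nu>2.\end{cases}$$

*Grid search attains the first two rates and Algorithm 1 attains the third. For the SE kernel, $S_T^\star=T^{-2/d-1/2+o(1)}$.*

For $\nu<2$ the rate is the noiseless one, and the result is elementary. The main case is $\nu>2$. There the rate is the product of the resolution of a grid, $T^{-2/d}$, and the error in estimating second derivatives. For example, when $\nu=5/2$ and $d=2$, the optimal exponent is $5/14$ for a reported point and $15/14$ for the gap.

Under a GP prior, a small gap has to be paid for in cumulative regret.

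**Theorem 2.** *Let $f\sim\mathrm{GP}(0,k)$, where $k$ is Matérn with $\nu>2$ or SE. In the SE case read $T^{1-1/\nu}$ as $T$. There is an almost surely positive $c_f$, depending only on $f$, $k$ and $\sigma$, with the following property. For every algorithm, every $T$ and every $\delta\in(0,1)$, with probability at least $1-2\delta$, either $x^\star$ is on the boundary of $A$ or*

$$S_T\ge\frac{c_f\,(\delta/T)^{2/d}}{\min\{1+R_T,\ T^{1-1/\nu}\}}\qquad\text{and}\qquad \Delta(\hat x_T)\ge\frac{c_f\,\delta^{2/d}}{\min\{\sqrt T+R_T,\ T^{1-1/\nu}\}} .$$

Some exception for the boundary is necessary, since a maximum at a corner can be sampled exactly. The maximizer is interior with positive probability, because the prior charges every uniform neighbourhood of $k(x_0,\cdot)$, where $x_0$ is the centre of $A$.

Bubeck et al. [5] established a conflict between cumulative and simple regret for finitely many arms. The idea that regret limits information about a smooth maximum appears in [3, 19]. Theorem 2 gives the form this conflict takes for the gap, and the next result shows that the form is sharp.

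**Theorem 3.** *Let $f$ be as in Theorem 2. In the SE case let $\nu$ now be any fixed finite number above $2$. Run GP-Hedge on a complete portfolio with $0\le\eta\le\ln T/\sqrt T$, and report a maximizer $\hat x_T$ of $\mu_T$. Put $B=1/\eta$ and $\bar B=\min\{B,T^{1-1/\nu}\}$. With probability tending to one as $T\to\infty$,*

$$R_T=\tilde O(B),\qquad S_T=\tilde O\big(T^{-2/d}/\bar B\big),\qquad \Delta(\hat x_T)=\tilde O(1/\bar B).$$

*Here $\tilde O$ hides a factor $(\ln T)^{O(d)}$. The statement is uniform in $\eta$ and in the additional members.*

Three choices of learning rate are of particular interest.

- The choice $\eta=\sqrt{8\ln N/T}$ from [2] gives regret $\tilde O(\sqrt T)$, with no uncontrolled term, and $S_T=\tilde O(T^{-1/2-2/d})$. By Theorem 2, no algorithm with this regret does polynomially better at an interior maximum.
- The choice $\eta=T^{-b}$ with $1/2<b\le1-1/\nu$ is still no-regret. At an interior maximum it beats every algorithm with regret $\tilde O(\sqrt T)$, including GP-UCB, by a factor of at least $T^{b-1/2}$ up to logarithms. This holds for both the gap and the reported point.
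- The uniform portfolio, $\eta=0$, attains the unconstrained rates in the last two rows of the table.

## 5 Conclusions and future work

We have determined the minimax gap under noise for all Matérn kernels, and the frontier between gap and cumulative regret for smooth GP priors. Portfolios attain both. The results also separate two sources of a good gap. The factor $1/\bar B$ reflects knowledge of the maximizer and carries over to a reported point. The factor $T^{-2/d}$ comes from spreading samples over plausible maximizers, and can be realized only if those samples are later ranked more accurately. Noisy benchmarks scored by the gap reward both.

Several questions remain. Theorem 3 needs the LV and PM members, so it does not cover the original portfolios of [2]. We give no specific bounds for probability of improvement or expected improvement run alone. We assume a known kernel and have not optimized the logarithmic factors. The frontier for GP priors with $\nu\le2$ is not addressed.

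## References

[1] R. Adler and J. Taylor. *Random Fields and Geometry*. Springer, 2007.

[2] E. Brochu, M. Hoffman and N. de Freitas. Portfolio allocation for Bayesian optimization. arXiv:1009.5419, 2010.

[3] J. Broder and P. Rusmevichientong. Dynamic pricing under a general parametric choice model. *Operations Research*, 2012.

[4] E. Bronshtein and L. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 1975.

[5] S. Bubeck, R. Munos and G. Stoltz. Pure exploration in multi-armed bandits problems. *ALT*, 2009.

[6] A. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 2011.

[7] E. Contal, D. Buffoni, A. Robicquet and N. Vayatis. Parallel Gaussian process optimization with upper confidence bound and pure exploration. *ECML*, 2013.

[8] N. de Freitas, A. Smola and M. Zoghi. Exponential regret bounds for Gaussian process bandits with deterministic observations. *ICML*, 2012.

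[9] D. Drusvyatskiy and A. Lewis. Generic nondegeneracy in convex optimization. *Proceedings of the AMS*, 2011.

[10] R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 1974.

[11] L. Evans and R. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[12] D. Huang, T. Allen, W. Notz and N. Zeng. Global optimization of stochastic black-box systems via sequential kriging meta-models. *Journal of Global Optimization*, 2006.

[13] S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*, 2025.

[14] H. Kim, J. Hong and K. Lee. Exploration strategies for Gaussian process bandit optimization with inference regret guarantees. arXiv:2610.16187, 2026.

[15] Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. *AISTATS*, 2022.

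[16] B. Polyak and A. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission*, 1990.

[17] J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. *ICML*, 2018.

[18] J. Scarlett, I. Bogunovic and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.

[19] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

[20] N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.

[21] S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia and D. Shiu. Optimal order simple regret for Gaussian process bandits. *NeurIPS*, 2021.

[22] S. Vakili, K. Khezeli and V. Picheny. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.

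[23] H. Wang, Y. Zheng, S. Wang and S. H. Ng. Convergence rates of Gaussian process Thompson sampling for efficient global optimization. arXiv:2610.19925, 2026.

[24] Y. Zheng. Posterior-width UCB: nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358, 2026.

## A Proof of Theorem 1

Positive constants $c,C$ may change from line to line. Unless stated otherwise they depend only on $k,d,\sigma,\nu$. For a point $x$ we write $v=x-x^\star$. When $\nu>2$ we put $\theta=\frac12\min\{1,\nu-2\}$.

We use the following consequence of Dudley's bound and the Borell–TIS inequality [1, Theorems 1.3.3 and 2.1.1]. Let $X$ be a continuous centred Gaussian process on a cube of side $h$, whose increments have standard deviation at most $b|u-u'|^\theta$. Then, for $y\ge0$,

$$\mathbb P\Big(\sup_{u,u'}|X(u)-X(u')|>Cbh^\theta(1+y)\Big)\le2e^{-y^2}.\tag{3}$$

The first lemma is the deterministic property of PM behind both portfolios.

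**Lemma 1.** *Let $e=\mu-f$, $\lambda>0$, $\kappa\ge0$ and $a\in\mathbb R^d$. Suppose that for all $x\in A$,*

$$\Delta(x)\ge\kappa|v|^2,\qquad e(x)-e(x^\star)-a\cdot v\le\tfrac12\Delta(x)+\tfrac\lambda2|v|^2 .$$

*Put $z^\star=x^\star-a/(2\lambda)$. Every maximizer $x$ of $\mathrm{PM}_\lambda$ with anchor $z$ satisfies*

$$\Delta(x)\le\frac{16\lambda^2}{\lambda+\kappa}\,|z-z^\star|^2 .$$

*Proof.* Comparing $x$ with $x^\star$ gives

$$\lambda|v|^2+2\lambda(x^\star-z)\cdot v\le\mu(x)-\mu(x^\star)\le-\tfrac12\Delta(x)+a\cdot v+\tfrac\lambda2|v|^2 .$$

Hence $\Delta(x)+\lambda|v|^2\le4\lambda|z-z^\star||v|$. The growth condition then gives $|v|\le4\lambda|z-z^\star|/(\lambda+\kappa)$. Substitute this into $\Delta(x)\le4\lambda|z-z^\star||v|$. ∎

The second is a standard local approximation property, which we prove in the form we need. The $C^{2,\theta}$ norm controls derivatives up to order two and their $\theta$-Hölder seminorms.

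**Lemma 2.** *Assume (1) with $\nu>2$. For $x_0\in\mathbb R^d$ and $0<h\le1$ there is a linear map $P$ from $\mathcal H$ to the polynomials of degree less than $m$ such that*

$$\|\psi(x_0+h\,\cdot)-P\psi\|_{C^{2,\theta}([0,1]^d)}\le Ch^\nu\|\psi\| .$$

*Proof.* Write $\psi(x_0+hu)=\int e^{i\omega\cdot x_0}e^{ih\omega\cdot u}\hat\psi(\omega)\,d\omega$. To define $P\psi$, discard the frequencies with $|h\omega|>1$. On the others, replace $e^{ih\omega\cdot u}$ by its Taylor polynomial in $u$ of degree $m-1$. At frequency $\omega$ the error has $C^{2,\theta}$ norm at most $C\min\{|h\omega|^m,|h\omega|^{2+\theta}\}$. By Cauchy–Schwarz the total error is at most

$$C\|\psi\|\Big(\int\min\{|h\omega|^{2m},|h\omega|^{4+2\theta}\}\,\hat k(\omega)\,d\omega\Big)^{1/2}.$$

This is at most $Ch^\nu\|\psi\|$, because $2+\theta<\nu<m$. ∎

For the lower bounds we hide a bump, as in [6, 18]. What matters here is its shape at distance $T^{-1/d}$ from the peak.

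**Lemma 3.** *Let $r=\frac12(4T)^{-1/d}$. Suppose that $\|\psi\|\le1$, that $\int_{\mathbb R^d}\psi^2\le\sigma^2/(4T)$, and that $\psi(0)-\psi(u)\ge s$ whenever $|u|\ge r$. Then $S_T^\star\ge s/2$.*

*Proof.* Let $U$ be uniform on $A$ and let $f=\psi(\cdot-U)$. Write $\mathbb P$ for the joint law of $U$ and the history, and $\mathbb P_0$ for their law when the observations are pure noise. Under $\mathbb P_0$ the samples are independent of $U$, so

$$\mathbb P_0\big(\min_t|x_t-U|<r\big)\le T(2r)^d=\tfrac14,\qquad \mathrm{KL}(\mathbb P_0\|\mathbb P)=\frac1{2\sigma^2}\sum_t\mathbb E_0\,\psi(x_t-U)^2\le\tfrac18 .$$

By Pinsker's inequality the two laws differ by at most $1/4$ in total variation. With $\mathbb P$-probability at least $1/2$, therefore, every sample is at distance at least $r$ from $U$. On that event $S_T\ge s$. ∎

*Proof of Theorem 1.* We take $T$ large throughout.

**Lower bounds.** Let $\chi(u)=\exp(-|u|^2/(1-|u|^2))$ for $|u|<1$, and $\chi(u)=0$ otherwise. This function is smooth, and $1-\chi(u)\ge\min\{|u|^2,1\}$. For $w\le1$ put $\psi_w=w^\nu\chi(\cdot/w)$. For the Matérn kernel a change of variables gives

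$$\|\psi_w\|^2\le C\int|\hat\chi(\omega)|^2(w^2+|\omega|^2)^{\nu+d/2}d\omega\le C,\qquad\int\psi_w^2\le Cw^{2\nu+d}.\tag{4}$$

If $w\ge r$ and $|u|\ge r$, then $\psi_w(0)-\psi_w(u)\ge w^{\nu-2}r^2$. Apply Lemma 3 to $c\psi_w$, with $w=r$ if $\nu<2$ and with $w=T^{-1/(2\nu+d)}$ if $\nu>2$. This gives the first and third rates.

For $\nu=2$, let $\Psi$ be the sum of $\psi_w$ over the powers of two $w\in[r,T^{-1/(4+d)}]$. The number of terms is of order $\ln T$. Since $\hat\psi_w(\omega)=w^{2+d}\hat\chi(w\omega)$ and $|\hat\chi(\omega)|\le C(1+|\omega|)^{-d-3}$, summing geometric series gives

$$|\hat\Psi(\omega)|\le C\min\{1,\ |\omega|^{-d-2},\ r^{-1}|\omega|^{-d-3}\}.$$

Hence $\|\Psi\|^2\le C\ln T$. The triangle inequality in $L^2$ and (4) give $\int\Psi^2\le C/T$. Also $\Psi(0)-\Psi(u)\ge cr^2\ln T$ for $|u|\ge r$. Applying Lemma 3 to $c\Psi/\sqrt{\ln T}$ gives the second rate.

For the SE kernel, apply Lemma 3 to $cT^{-1/2}k(0,\cdot)$. This gives $S_T^\star\ge cT^{-1/2-2/d}$.

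**Upper bound for $\nu\le2$.** Sample the grid $\{0,1/n,\dots,1\}^d$ with $n=\lfloor T^{1/d}\rfloor-1$. Let $x^\star+v$ be a grid point nearest to $x^\star$, so that $|v|\le h:=\sqrt d/(2n)$. The reflected point $x^\star-v$ lies in the same grid cell, and hence in $A$. Therefore

$$S_T\le2f(x^\star)-f(x^\star+v)-f(x^\star-v)\le\Big(\int\min\{4,h^2|\omega|^2\}^2\,\hat k(\omega)\,d\omega\Big)^{1/2}.$$

The right side is $O(h^\nu)$ for $\nu<2$, and $O(h^2\sqrt{\ln(1/h)})$ for $\nu=2$.

**Upper bound for $\nu>2$.** Run Algorithm 1, for which $w\asymp T^{-1/(2\nu+d)}$. Let $e$ be the error of the frozen mean, and let $\mathcal B$ be the set (2) after the first stage. Divide $A$ into cells $Q=x_Q+w[0,1]^d$.

Every $\psi\in\mathcal B$ has $|\psi|\le\sigma w^\nu$ at the design points. The design points in one cell determine a polynomial of degree less than $m$. Lemma 2 and the equivalence of norms on such polynomials therefore give

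$$\|\psi(x_Q+w\,\cdot)\|_{C^{2,\theta}([0,1]^d)}\le Cw^\nu\qquad\text{for all }\psi\in\mathcal B\text{ and all }Q.\tag{5}$$

Let $E$ be the evaluation map from $\mathcal H$ to the first-stage samples, and let $V=I+\sigma^{-2}E^*E$. Then $\mathcal B=\{\psi:\langle\psi,V\psi\rangle\le1\}$ and

$$e=-V^{-1}f+\sigma^{-2}V^{-1}E^*\epsilon .$$

The first term belongs to $\mathcal B$. The second is centred Gaussian with covariance $V^{-1}(V-I)V^{-1}\preceq V^{-1}$, so any functional $F$ of it has standard deviation at most $\sup_{\psi\in\mathcal B}|F\psi|$. By (3) and (5), each moment of

$$Y_Q=w^{-\nu}\|e(x_Q+w\,\cdot)\|_{C^2([0,1]^d)}$$

is bounded by a constant. Put $Y=\max_QY_Q/(1+\mathrm{dist}(x^\star,Q)/w)^2$. Then

$$\mathbb E\,Y^{2d}\le C\sum_Q\big(1+\mathrm{dist}(x^\star,Q)/w\big)^{-4d}\le C .$$

In particular $\mathbb EY^2\le C$. Weighting the cells in this way avoids a logarithmic factor.

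Let $a=\nabla e(x^\star)$, so that $|a|\le Cw^{\nu-1}Y$. For all $x\in A$,

$$|e(x)-e(x^\star)-a\cdot v|\le Cw^{\nu-2}Y|v|^2 .$$

For $|v|\le w$ this is Taylor's theorem. For $|v|>w$ it follows by bounding the three terms separately, using $|e(x)|\le w^\nu Y(1+|v|/w)^2$. So there is a constant $C_1$ such that, whenever $\lambda\ge C_1w^{\nu-2}Y$, Lemma 1 applies with $\kappa=0$ and $|a|\le\lambda$. The last inequality ensures $z^\star\in Z$.

Let $j\ge1$ be the least index with $2^j\ge C_1Y$, so that $2^j\le C(1+Y)$. If $4j^2\le T$, some anchor at level $j$ lies within $C(j^2/T)^{1/d}$ of $z^\star$. Then

$$S_T\le C\,2^jj^{4/d}\,w^{\nu-2}T^{-2/d}\le C(1+Y)^2\,w^{\nu-2}T^{-2/d}.$$

By Markov's inequality the event $4j^2>T$ has probability at most $C2^{-\sqrt T}$, and $S_T\le2$ always. Taking expectations gives the third rate. For the SE kernel the argument applies with every finite $\nu>2$, and $(\nu-2)/(2\nu+d)\to1/2$ as $\nu\to\infty$. ∎

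## B Proof of Theorem 2

From now on $f\sim\mathrm{GP}(0,k)$, with $k$ as in Theorem 2. Its paths are almost surely twice continuously differentiable. Let $\Gamma=k(0,\cdot)$ in the SE case and $\Gamma(x)=e^{-|x|^2/2}$ in the Matérn case. In both cases $\Gamma$ and the functions $x_j\Gamma$ belong to $\mathcal H$.

Quadratic growth of GP paths has been used before [8, 13, 17]. We include a short proof that covers all faces of the cube, using the perturbation idea of [9].

**Lemma 4.** *Almost surely there is $\kappa>0$ such that $\Delta(x)\ge\kappa|x-x^\star|^2$ on $A$.*

*Proof.* Let $\phi=(\Gamma,x_1\Gamma,\dots,x_d\Gamma)$. Since $x_j=\phi_j/\phi_0$, we have $|x-x'|\le C|\phi(x)-\phi(x')|$ on $A$. The components of $\phi$ are linearly independent in $\mathcal H$. We can therefore write $f=f_0+\zeta\cdot\phi$, where $\zeta$ is a nondegenerate Gaussian vector independent of $f_0$.

For fixed $f_0$, the function $H(u)=\max_A(f_0+u\cdot\phi)$ is convex and Lipschitz. By Alexandrov's theorem [11, Section 6.4], it has a second-order expansion at almost every point, and so almost surely at $\zeta$. Its gradient there equals the subgradient $\phi(x^\star)$. Thus, for some $0<D<\infty$ and all $u$,

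$$f(x)+u\cdot\phi(x)\le H(\zeta+u)\le f(x^\star)+u\cdot\phi(x^\star)+D|u|^2 ,$$

where the Lipschitz property covers $u$ away from zero. Taking $u=(\phi(x)-\phi(x^\star))/(2D)$ gives $\Delta(x)\ge|\phi(x)-\phi(x^\star)|^2/(4D)$. ∎

*Proof of Theorem 2.* Write $x_{T+1}=\hat x_T$. Fix $t\le T+1$, and condition on $x_t$ and the preceding history. Then $\nabla f(x_t)$ is Gaussian. We bound its variance in a unit direction $u$ from below, by inserting rescaled test functions into (2).

The function $\psi(x)=u\cdot(x-x_t)\,\Gamma(x-x_t)$ has derivative $1$ in direction $u$ at $x_t$. It satisfies $\|\psi\|\le C$ and $|\psi(x)|\le|x-x_t|$.

In the Matérn case we also use $\psi(x)=u\cdot(x-x_t)\,\chi((x-x_t)/h)$ with $h=T^{-1/(2\nu)}$. It has the same derivative and satisfies $|\psi|\le h$. The scaling in (4) gives $\|\psi\|\le Ch^{1-\nu}$. Note that $h^{2-2\nu}=Th^2=T^{1-1/\nu}$.

It follows that the conditional covariance of $\nabla f(x_t)$ is at least $\tau_tI$, where

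$$\tau_t=\frac{c}{\min\{1+\sum_{s<t}|x_s-x_t|^2,\ T^{1-1/\nu}\}} .$$

In the SE case the first test function suffices, because the sum is at most $dT$.

The conditional density of $\nabla f(x_t)$ is at most $(2\pi\tau_t)^{-d/2}$. Hence $\mathbb P(|\nabla f(x_t)|^2\le b^2\tau_t)\le b^d$ for every $b>0$. By a union bound, with probability at least $1-2\delta$,

$$|\nabla f(x_t)|^2\ge(\delta/T)^{2/d}\tau_t\quad\text{for all }t\le T,\qquad|\nabla f(\hat x_T)|^2\ge\delta^{2/d}\tau_{T+1}.\tag{6}$$

Suppose $x^\star$ is interior, so that $\nabla f(x^\star)=0$. If $D$ bounds the norm of the Hessian on $A$, Lemma 4 gives $\Delta(x)\ge\kappa|\nabla f(x)|^2/D^2$.

Let $x_t$ be the best sample. For every $s$,

$$|x_s-x_t|^2\le\frac{2(\Delta(x_s)+\Delta(x_t))}{\kappa}\le\frac{4\Delta(x_s)}{\kappa}.$$

The sum in $\tau_t$ is therefore at most $4R_T/\kappa$, and (6) gives the bound on $S_T$.

For the reported point, take $c_f\le1$. If $\Delta(\hat x_T)>T^{-1/2}$, the claim is immediate. Otherwise the sum in $\tau_{T+1}$ is at most $2(R_T+\sqrt T)/\kappa$, and (6) again gives the claim. ∎

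## C Proof of Theorem 3

Put $L=\ln T$, and let $\sigma_t^\alpha(x)$ be the posterior standard deviation of the partial derivative $D^\alpha f(x)$. The first two lemmas hold for every sequence of samples.

**Lemma 5.** *Let $Q\subset A$ be an axis-parallel cube of side $h$ and of any dimension from $1$ to $d$. If $|\alpha|\le2$ and $D^\alpha$ involves only directions along $Q$, then*

$$\sup_Q\sigma_t^\alpha\le Ch^{-|\alpha|}\Big(\sup_Q\sigma_t+h^\nu\Big).$$

*Proof.* View $Q$ as a face of $x_0+h[0,1]^d$, and let $\psi\in\mathcal B_t$. Since $|\psi|\le\sigma_t$, the polynomial of Lemma 2 is bounded by $\sup_Q\sigma_t+Ch^\nu$ on the corresponding face of the unit cube. By equivalence of norms, so are its derivatives along that face, up to a constant. Add the remainder from Lemma 2, undo the scaling, and apply (2). ∎

The next lemma is a local information gain bound in the spirit of [13, 24]. It uses the finite-rank splitting of [22].

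**Lemma 6.** *Fix a ball of radius $r$ and a level $0<s\le1$. The number of rounds $t\le T$ in which $x_t$ lies in the ball and $\sigma_{t-1}(x_t)>s$ is at most $C(1+rs^{-1/\nu})^d\,s^{-2}L$.*

*Proof.* Cover the ball by $C(1+r/h)^d$ cubes of side $h=c_0s^{1/\nu}$. Consider the $n$ counted samples in one cube, with evaluation map $E$. Removing the other observations only increases posterior variances. The chain rule for determinants therefore gives

$$\ln\det(I+\sigma^{-2}EE^*)\ge n\ln(1+\sigma^{-2}s^2)\ge cns^2 .$$

By Lemma 2 we can write $E=E_1+E_2$. Here $E_1$ has rank at most $C$ and rows of norm at most $C$, while $E_2$ has rows of norm at most $Ch^\nu$. Since $EE^*\preceq2E_1E_1^*+2E_2E_2^*$, the log-determinant is at most

$$\ln\det(I+2\sigma^{-2}E_1E_1^*)+2\sigma^{-2}\,\mathrm{tr}(E_2E_2^*)\le CL+Cnh^{2\nu}.$$

For a small enough constant $c_0$, this gives $n\le CL/s^2$. ∎

**Lemma 7.** *With probability $1-O(1/T)$, for all $0\le t\le T$, $x\in A$ and $|\alpha|\le2$,*

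$$|D^\alpha e_t(x)|\le C\sqrt L\,\big(\sigma_t^\alpha(x)+T^{-2}\big),\qquad|e_t(x)|\le C\sqrt L\,\sigma_t(x).$$

*Proof.* Given the history, $D^\alpha e_t$ is centred Gaussian. By (2) and Lemma 2 with $h=1$, its increments have standard deviation at most $C|x-x'|^\theta$. Divide $A$ into polynomially many cubes of side at most $T^{-2/\theta}$. On each cube $\sigma_t^\alpha$ varies by at most $CT^{-2}$. Apply the Gaussian tail bound at one corner and (3) on the cube, and take a union bound over cubes, $t$ and $\alpha$.

The second inequality follows because $\sigma_t(x)\ge(1+T/\sigma^2)^{-1/2}$, as one sees by testing (2) with a multiple of $k(x,\cdot)$. ∎

**Lemma 8.** *Let $J$ be a predictable set of rounds. Suppose each round in $J$ is a success with conditional probability at least $q$. With probability at least $1-T^{-2}$, for every $t$, the number of successes in $J\cap[1,t]$ is at least $\frac q2|J\cap[1,t]|-2L$.*

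*Proof.* For $u\in J$, the success indicator $I_u$ satisfies $\mathbb E[e^{-I_u}\mid\text{past}]\le e^{-q/2}$. Apply Ville's inequality to the supermartingale $\exp\sum_{u\in J,\,u\le t}(q/2-I_u)$. ∎

*Proof of Theorem 3.* Set

$$K=L^{d+5},\qquad n=4\lfloor T/K^3\rfloor .$$

We show that UCB, one LV member and one PM member all keep substantial weight for the first $n$ rounds. UCB locates the peak, LV estimates the slope there, and PM searches the remaining uncertainty.

**The objective.** Fix $M$. Restrict to paths for which $\kappa\ge1/M$, $\|f\|_{C^2(A)}\le M$, and every nonzero first partial derivative at $x^\star$ has magnitude at least $1/M$. By Lemma 4, the probability of this event tends to one as $M\to\infty$. In the rest of the proof, constants may depend on $M$, and $T$ is sufficiently large given $M$.

Call coordinate $j$ *free* if $\partial_jf(x^\star)=0$. Split $v=v'+v''$ into its free and other coordinates, and let $\mathcal F=\{x\in A:v''=0\}$. If $j$ is not free, then $x_j^\star\in\{0,1\}$ and the derivative points outward. Hence $-\nabla f(x^\star)\cdot v\ge|v''|/M$. Taylor's theorem and Lemma 4 give

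$$|v|^2+|v''|\le C\Delta(x)\ \text{ on }A,\qquad\Delta(x)\le C|v|^2\ \text{ on }\mathcal F.\tag{7}$$

**The weights.** Define the estimated shortfall, the losses and the reward fluctuations by

$$\hat\Delta_t=\max\mu_t-\mu_t,\qquad\ell_t^i=\hat\Delta_{t-1}(x_t^i),\qquad\Lambda_t^i=\sum_{u\le t}\ell_u^i,\qquad W_t^i=\sum_{u\le t}(\mu_u-\mu_{u-1})(x_u^i).$$

Up to a term common to all members, $g_t^i=-\Lambda_t^i+W_t^i$. Given the history, the nominees and the selection, each increment of $W^i$ is centred Gaussian with variance at most $1$.

We restrict further to the following events, whose intersection has probability $1-o(1)$.

- The bounds of Lemma 7 hold.
- $|W_t^i|\le3\sqrt{tL}$ for all $i$ and $t\le T$.
- No member is selected in a round in which its probability is at most $T^{-3}$.
- The $O(L)$ applications of Lemma 8 below all hold.

In those applications the conditioning includes $f$. When member $i$ is concerned, $J$ is restricted to rounds with $p_t(i)\ge1/(8N)$.

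Recall that $B\ge\sqrt T/L$, so $6\eta\sqrt{nL}\le1$. Since losses are nonnegative,

$$t\le n\ \text{ and }\ \Lambda_{t-1}^i\le B\quad\Longrightarrow\quad p_t(i)\ge e^{-2}/N\ge1/(8N).\tag{8}$$

**Step 1: UCB locates the peak.** Let $x_t^U$ be the UCB nominee, and put $s_t=\sigma_{t-1}(x_t^U)$. By Lemma 7, $|e_{t-1}|\le\frac L2\sigma_{t-1}$. Hence $f(x)+\frac L2\sigma_{t-1}(x)\le f(x_t^U)+\frac{3L}2s_t$ for every $x$. Together with the definition of UCB, this gives

$$\Delta(x_t^U)\le\tfrac32Ls_t,\qquad\sigma_{t-1}(x)\le\frac{2\Delta(x)}L+3s_t,\qquad\ell_t^U\le Ls_t.\tag{9}$$

The values $s_t\in[c/\sqrt T,1]$ fall into $O(L)$ dyadic ranges $(s,2s]$. Nominees in one range lie within $C\sqrt{Ls}$ of $x^\star$. Since $s^{1/2-1/\nu}\le1$, Lemma 6 shows that at most $CL^{d/2+1}s^{-2}$ of them are selected.

Suppose that $t\le n$ and $\Lambda_{t-1}^U\le B$. Then (8) applies in all rounds up to $t$. By Lemma 8, each range contains at most $CNL^{d/2+1}s^{-2}$ of these rounds, whether or not UCB was selected. Therefore

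$$\sum_{u\le t}s_u^2\le CL^{d/2+4}\le K,\qquad\Lambda_t^U\le L\sqrt{tK}\le\frac{2L\sqrt T}{K}\le B .$$

By induction these bounds hold for every $t\le n$.

Apply the middle inequality of (9) at the round with the smallest $s_u$, and use that posterior variances decrease. For all $0\le t\le T$ and $x\in A$ we obtain

$$\sigma_t(x)\le\frac{2\Delta(x)}L+3\sqrt{\frac K{\min\{t+1,n\}}} .\tag{10}$$

Put $\varepsilon_t=K/\sqrt{\min\{t+1,n\}}$. Lemma 7 and (10) give the first inequality below. It implies $|\max\mu_t-f(x^\star)|\le\varepsilon_t$, and hence the second:

$$|e_t|\le\tfrac18\Delta+\varepsilon_t,\qquad|\hat\Delta_t-\Delta|\le\tfrac18\Delta+2\varepsilon_t.\tag{11}$$

**Step 2: cumulative regret.** We may assume $\eta>0$. The LV member with the smallest margin has total loss at most $2$. Comparing with it gives

$$p_t(i)\le\exp\big(-\eta(\Lambda_{t-1}^i-2-6\sqrt{TL})\big).$$

So member $i$ is not selected once $\Lambda_{t-1}^i\ge3BL+2+6\sqrt{TL}$. By (11), a single loss is at most $CK$. Summing over the $N\le L^2$ members, the selected nominees have total loss at most $CL^4B$. Also $\sum_{t<T}\varepsilon_t\le CK^{5/2}\sqrt T$. A further use of (11) gives

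$$R_T\le CL^4B+CK^{5/2}\sqrt T\le K^3B .$$

**Step 3: LV estimates the slope.** Put $\varepsilon=2K/\sqrt n$, which bounds $\varepsilon_t$ for $t\ge n/4$. Let $\xi$ be the least power of two that is at least $\max\{\bar B/T,8\varepsilon\}$. Since $\nu>2$, we have $T^{-1/2}\le\xi\le2T^{-1/\nu}$. Thus $\mathrm{LV}_\xi$ is in the portfolio. Its loss in the first $n$ rounds is at most $n\xi\le B$, so (8) applies to it.

By (11), for $t\ge n/4$,

$$\{\Delta\le\xi/2\}\subset\{\hat\Delta_t\le\xi\}\subset\{\Delta\le2\xi\}.$$

Its nominees in rounds $(n/4,n/2]$ therefore lie within $CT^{-1/(2\nu)}$ of $x^\star$. By Lemma 8, at least $n/(64N)-2L$ of them are selected.

Put $s=\sqrt{K/n}\ge T^{-1/2}$. By Lemma 6, at most $CLn/K$ of these selected nominees have standard deviation above $s$. This is fewer than the number selected, so one has standard deviation at most $s$. That nominee maximized the standard deviation over a set containing $\{\Delta\le\xi/2\}$. Hence

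$$\sigma_t\le s\quad\text{on }\{\Delta\le\xi/2\},\qquad n/2\le t\le T .$$

Let $a_t$ agree with $\nabla e_t(x^\star)$ in the free coordinates and vanish in the others. If no coordinate is free, then $a_t=0$. Otherwise, by (7), the set $\{\Delta\le\xi/2\}$ contains a cube of side $h=c\sqrt\xi$ that contains $x^\star$ and has full dimension in $\mathcal F$. Since $h^\nu\le Cs$, Lemmas 5 and 7 give

$$|a_t|\le\frac{C\sqrt L\,s}{\sqrt\xi}\le\frac K{\sqrt{n\xi}},\qquad n/2\le t\le T .$$

Let $\lambda$ be the least power of two that is at least $K/\sqrt{n\xi}$. The two lower bounds on $\xi$ give

$$|a_t|\le\lambda,\qquad\lambda^2\le\varepsilon/8,\qquad\lambda^2\le CK^5/\bar B.\tag{12}$$

Also $T^{-1/2}\le\lambda\le1$, so $\mathrm{PM}_\lambda$ is in the portfolio. Both $\xi$ and $\lambda$ are deterministic.

**Step 4: PM keeps its weight.** Let $x$ be the nominee of $\mathrm{PM}_\lambda$ in round $t$, let $\ell$ be its loss, and let $\hat x$ maximize $\mu_{t-1}$. Comparing their acquisition values gives $\ell\le C\lambda|x-\hat x|$. By (7) and (11), both points lie within $C\sqrt{\ell+\varepsilon_{t-1}}$ of $x^\star$. Thus $\ell\le C\lambda\sqrt{\ell+\varepsilon_{t-1}}$, which implies $\ell\le C(\lambda^2+\varepsilon_{t-1})$.

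By (12), the total loss in the first $n$ rounds is at most $CK\sqrt n\le C\sqrt{T/K}\le B$. So (8) applies to this member too.

**Step 5: the hypothesis of Lemma 1.** We claim that for $n/2\le t\le T$ and all $x\in A$,

$$e_t(x)-e_t(x^\star)-a_t\cdot v\le\tfrac12\Delta(x).\tag{13}$$

Let $\rho=T^{-1/5}$. If $|v|\ge\rho$, then (11) and (12) bound the left side by

$$\tfrac18\Delta(x)+\big(2\varepsilon/\rho^2+\lambda/\rho\big)|v|^2 .$$

The coefficient of $|v|^2$ tends to zero, so (13) follows from (7).

For $|v|<\rho$, choose a cube $Q\subset A$ of side $2\rho$ containing all points of $A$ within $\rho$ of $x^\star$. We have $\Delta\le C\rho$ on $Q$ and $\Delta\le C\rho^2$ on $Q\cap\mathcal F$. By (10), $\sigma_t\le C\rho/L$ on $Q$ and $\sigma_t\le C\rho^2/L$ on $Q\cap\mathcal F$.

Since $\rho^{\nu-2}\le1/L$, Lemmas 5 and 7 bound the gradient of $e_t$ on $Q$ by $C/\sqrt L$. They give the same bound for its second derivatives along $Q\cap\mathcal F$. Moving from $x^\star$ to $x^\star+v'$ and then to $x$, we get

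$$e_t(x)-e_t(x^\star)-a_t\cdot v\le\frac C{\sqrt L}\big(|v'|^2+|v''|\big).$$

By (7), this proves (13).

**Step 6: the gap and the reported point.** For a round $t\in(n/2,n]$, put $z_t^\star=x^\star-a_{t-1}/(2\lambda)$, and let $h=(K/n)^{1/d}\le1/2$. Call the round a success if $\mathrm{PM}_\lambda$ is selected and its anchor is within $h$ of $z_t^\star$ in every coordinate.

Given $f$ and the past, the anchor and the selection are independent. If $|a_{t-1}|\le\lambda$, then $z_t^\star\in[-\frac12,\frac32]^d$. If also $\mathrm{PM}_\lambda$ has probability at least $1/(8N)$, the success probability is at least

$$q=\frac{(2h/3)^d}{8N}\ge\frac{cK}{nL^2}.$$

Let $J$ be the predictable set of rounds in $(n/2,n]$ that meet both conditions. By Steps 3 and 4 it is the whole interval. Lemma 8 gives at least $qn/4-2L>0$ successes. At any success, Lemma 1 with (12) and (13) yields

$$S_T\le C\lambda^2h^2\le\frac{CK^5}{\bar B}\Big(\frac{K^4}T\Big)^{2/d}\le\frac{K^{14}\,T^{-2/d}}{\bar B}.$$

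Finally, $\mu_T(\hat x_T)\ge\mu_T(x^\star)$ and (13) give $\Delta(\hat x_T)\le2\lambda|\hat x_T-x^\star|$. By Lemma 4,

$$\Delta(\hat x_T)\le4\lambda^2/\kappa\le K^6/\bar B .$$

The three final bounds do not involve $M$. Letting $T\to\infty$ and then $M\to\infty$ shows that they hold with probability tending to one. ∎
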